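\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\1{\mathbf{1}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\HH{\mathbb{H}}
\newcommand\EE{\mathbb{E}}
\newcommand\cL{\mathcal{L}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title[Vanilla American options embedded in European options]{Vanilla American Options embedded in European Options near a Critical Negative Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

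\begin{document}
\begin{abstract}
  Jourdain and Martini, and later Christensen, Kallsen and Lenga, asked
  whether a vanilla American option in the Black-Scholes model can be
  represented by a European one. The European price has to equal the
  American price on the continuation region and to dominate it
  elsewhere. We prove that this holds for the American call when the
  interest rate $r$ and the dividend yield $q$ satisfy $q\geq0$ and
  $q-r\geq\sigma^2/2$, and $(r,q)$ is sufficiently close to
  $(-\sigma^2/2,0)$. It holds for the American put with $r$ and $q$
  interchanged. One payoff serves all maturities. These parameter sets
  have non-empty interior, but in both of them one of the two rates is
  negative. The proof rests on a maximum principle in complex time, which
  also shows that for $r=-\sigma^2/2$ and $q=0$ the logarithmic exercise
  boundary of the call is a complete Bernstein function.
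\end{abstract}

\maketitle
\allowdisplaybreaks
\tableofcontents

\section{Introduction}

In ``American prices embedded in European prices'' \cite{JM1}, Benjamin
Jourdain and Claude Martini start from a European payoff $g$, with price
$v(t,S)$ at time to maturity $t$, and form the payoff
\[
  \varphi(S):=\inf_{t\geq0}v(t,S).
\]
The discounted European price is a martingale which dominates the
discounted exercise value of $\varphi$. If the infimum is attained along a
continuous curve, the two agree when this curve is hit. Hence $v$ is the
American price of $\varphi$ on the continuation region. Larsson, M\"uller
and Teichmann \cite{LMT} carried this mechanism over to non-linear
expectations and stopper-controller games.

In these results the American payoff is the output. For an option that is
actually traded one has to solve the inverse problem: given $\varphi$, find
$g$. Jourdain and Martini \cite{JM2} showed that no member of a natural
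family of candidates produces the put. In ``Are American options European
after all?'' \cite{CKL}, Christensen, Kallsen and Lenga gave a sufficient
condition for the existence of $g$, and numerical evidence that the put
satisfies it; see also \cite[Section~4]{LMT}. To our knowledge, a
representation for all maturities has not been proved for any call or put
with a non-trivial exercise region, at any value of the parameters.

The difficulty is twofold. The American price has to be continued across
its unknown free boundary to all stock prices and down to maturity, which
is an ill-posed Cauchy problem. Then the continuation has to stay above the
payoff.

In this article we overcome both difficulties on a set of parameters with
non-empty interior. We show that the American call is represented by one
European payoff, for all maturities, if $q\geq0$, $q-r\geq\sigma^2/2$ and
$(r,q)$ is close to the \emph{critical} pair $(-\sigma^2/2,0)$. Calls with a
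negative effective rate describe stock loans, see \cite{XZ,DX}. By symmetry
we obtain puts with a small non-negative interest rate on an asset whose
yield is close to $-\sigma^2/2$. We do not compute the size of the
neighborhood. The put with $r>0$ and $q=0$, which is the case considered in
\cite{JM2,CKL}, is not covered by our results.

We work in complex time. First, we discretize a hodograph form of the
critical free boundary problem, and show that the discrete system preserves
three inequalities on the upper half-plane. The point is to differentiate in
a complex time direction chosen by the solution itself. This gives an
integral representation of the exercise boundary, which fixes the signs of
all derivatives of its logarithm. The closest earlier results of this kind
that we know are real analyticity for the Stefan problem \cite{Fr76} and
convexity for the put \cite{Ek,CCJZ}. Second, we continue the price by a
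contour integral, in the spirit of Hill's solution of the non-characteristic
Cauchy problem \cite{Hill}. At the critical parameters we identify this
integral as the inverse Laplace transform of a Stieltjes function, so that
it is positive. The passage to nearby parameters is a singular perturbation,
since their exercise boundaries are bounded and the critical one is not.

Section~\ref{sec:main} contains the results and the integral equations for
the boundary. In Section~\ref{sec:critical} we treat the critical model and
in Section~\ref{sec:nearby} the nearby ones. The European payoff is
constructed in Section~\ref{sec:payoff}. Notation and three classical
theorems are recalled in Appendix~\ref{sec:notation}.

\section{On European representation in the Black-Scholes model}
\label{sec:main}
\subsection{Setup}

Let $\sigma,K>0$ and $r,q\in\R$. Under $\EE_S$ the stock follows
$dX=(r-q)X\,dt+\sigma X\,dW$ with $X_0=S$. Throughout, $t$ is the time to
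maturity. The prices of the American call and of a European payoff $g$ are
\[
  u(t,S):=\sup_{\tau\leq t}\EE_S\big[e^{-r\tau}(X_\tau-K)^+\big],\qquad
  v(t,S):=\EE_S\big[e^{-rt}g(X_t)\big],
\]
where $\tau$ runs through the stopping times. For the parameters considered
below, the continuation region at $t>0$ is an interval $(0,S^*(t))$.

\subsection{Representation of calls and puts}

\begin{theorem}\label{thm:main}
  There is an absolute constant $\varepsilon_0>0$ with the following
  property. Assume that
  \begin{equation}\label{eq:par}
    q\geq0,\qquad q-r\geq\tfrac12\sigma^2,\qquad
    q+\big|r+\tfrac12\sigma^2\big|\leq\varepsilon_0\sigma^2 .
  \end{equation}
  Then there is a continuous non-decreasing payoff $g$ of polynomial growth,
  vanishing on $(0,K]$, such that for all $t>0$
  \begin{alignat*}{2}
    v(t,S)&=u(t,S),&\qquad S&\leq S^*(t),\\
    v(t,S)&>u(t,S)=S-K,&\qquad S&>S^*(t).
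  \end{alignat*}
\end{theorem}

Thus $g$ represents the call in the sense of \cite[Definition~2.3]{CKL}, for
every horizon. Holding $g$ is a static superhedge, and on the continuation
region it costs exactly the American price. Formula \eqref{eq:g} below
expresses $g$ in terms of $S^*$.

\begin{theorem}\label{thm:critical}
  Let $r=-\sigma^2/2$ and $q=0$. There is a measure $\mu$ on $(0,\infty)$ of
  total mass $1/2$ such that
  \begin{equation}\label{eq:thorin}
    \log\frac{S^*(t)}K=\int\log\Big(1+\frac ty\Big)\,\mu(dy),\qquad t>0 .
  \end{equation}
  Moreover, with $g$ from Theorem~\ref{thm:main}, we have
  $(S-K)^+=\min_{t\geq0}v(t,S)$ for all $S>0$.
\end{theorem}

The proofs are completed in Subsection~\ref{ssec:proofs}.

\begin{corollary}\label{cor:put}
  Assume that $r\geq0$, $r-q\geq\sigma^2/2$ and
  $r+|q+\sigma^2/2|\leq\varepsilon_0\sigma^2$. Then there is a continuous
  non-negative payoff on $(0,\infty)$ whose European price, at every
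  maturity, equals the American put price on the continuation region and
  dominates it everywhere.
\end{corollary}
\begin{proof}
  Take the stock as numeraire, as in \cite{MS}. The map
  $\varphi\mapsto(S/K)\varphi(K^2/S)$ carries payoffs, European prices and
  American prices to those of the model with $r$ and $q$ interchanged. It
  sends the call to the put.
\end{proof}

\begin{remark}
  Suppose that an opponent controls the dividend yield within an interval
  $[\underline q,q]$, where $(r,q)$ satisfies \eqref{eq:par}. Since $g$ and
  the call payoff are non-decreasing, the constant control $q$ minimizes both
  pathwise. Hence the stopper-controller game with the call payoff is
  embedded, in the sense of \cite{LMT}, in the control problem with payoff
  $g$.
\end{remark}

\subsection{Integral equations for the boundary}

By scaling we assume from now on that $K=1$ and $\sigma^2=2$, and we regard
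prices as functions of $x=\log S$. The pricing operator is
\[
  \cL=(\partial_x-\alpha)^2-\beta^2,\qquad \alpha:=\tfrac12(1+q-r),\qquad
  \beta:=\sqrt{(\alpha-1)^2+q}.
\]
Condition \eqref{eq:par} says that $0\leq\alpha-1\leq\beta$ and that $\beta$
is small. The critical model is $\beta=0$. We always assume
$0\leq\alpha-1\leq\beta\leq1/2$, so that $r=\beta^2-\alpha^2<0$. Set
\begin{gather*}
  k(x):=-\cL(e^x-1)=qe^x-r>0,\\
  p(t,x):=(4\pi t)^{-1/2}e^{-x^2/4t},\qquad
  \Gamma(t,x):=e^{\alpha x-\beta^2t}p(t,x).
\end{gather*}
Let $b\in C[0,T]\cap C^1(0,T]$ with $b(0)=0$ and $\dot b\in L^1(0,T)$. The
function
\[
  w_b(t,x):=\int_{-\infty}^0\Gamma(t,x-y)(1-e^y)\,dy
  -\int_0^t\int_{-\infty}^{b(s)}\Gamma(t-s,x-y)k(y)\,dy\,ds
\]
is the bounded solution of $(\partial_t-\cL)w=-k\1_{x<b(t)}$ with
$w(0,x)=(1-e^x)^+$. The smooth fit equation is
\begin{equation}\label{eq:E}
  \partial_xw_b(t,b(t))=0 .
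\end{equation}
The next two lemmas are variants of well-known arguments, see
\cite{vM,Kim,Pe}.

\begin{lemma}\label{lem:verify}
  If \eqref{eq:E} holds on $(0,T]$, then $u=e^x-1+w_b$ and $S^*=e^b$ on
  $(0,T]$.
\end{lemma}
\begin{proof}
  The function $z=\partial_xw_b$ is bounded, continuous for $t>0$, and
  vanishes on the curve. To the right of the curve it solves
  $(\partial_t-\cL)z=0$ with zero initial values. To the left it solves
  $(\partial_t-\cL)z=-qe^x$ with initial values $-e^x$. By the maximum
  principle, $z=0$ on the right and $z<0$ on the left. Since
  $w_b(t,\infty)=0$, we get $w_b=0$ on the right and $w_b>0$ on the left.

  The function $\tilde u=e^x-1+w_b$ solves
  $(\partial_t-\cL)\tilde u=k\1_{x>b(t)}$ with initial values $(e^x-1)^+$,
  so it is positive for $t>0$. It thus defines a discounted supermartingale
  which dominates the payoff. This is a martingale up to the first time at
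  which it equals the payoff. Hence $\tilde u=u$.
\end{proof}

We abbreviate
\[
  f:=k(b)\,\dot b\,e^{-\alpha b+\beta^2t},\qquad
  \lambda:=\frac{b(t)}{2\sqrt t},\qquad
  \xi:=\frac{b(t)-b(s)}{2\sqrt{t-s}} .
\]
Differentiation gives $\partial_tw_b=e^{\alpha x-\beta^2t}Q$, where
\begin{equation}\label{eq:Q}
  Q(t,x):=p(t,x)-\int_0^tp(t-s,x-b(s))f(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:volterra}
  If \eqref{eq:E} holds on $(0,T]$, then so do
  \begin{align}
    \sqrt{4\pi}\,f(t)&=\frac{b(t)}{t^{3/2}}e^{-\lambda^2}
    -\int_0^t\frac{b(t)-b(s)}{(t-s)^{3/2}}e^{-\xi^2}f(s)\,ds,\label{eq:V}\\
    1-\int_0^tf(s)\,ds&=\erf\lambda-\int_0^t\erf(\xi)f(s)\,ds.\label{eq:C}
  \end{align}
  Conversely, if \eqref{eq:E} holds on some $(0,t_0]$ and \eqref{eq:V} holds
  on $(0,T]$, then \eqref{eq:E} holds on $(0,T]$.
\end{lemma}
\begin{proof}
  By the jump relation for heat potentials, \eqref{eq:V} says that
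  $\partial_xQ(t,b(t)+)=0$. Equation \eqref{eq:C} says that
  $\int_{b(t)}^\infty Q\,dx=0$. Both follow from $w_b=0$ on $\{x>b(t)\}$.
  Conversely, uniqueness for the Neumann problem started at $t_0$ gives
  $Q=0$, and so $\cL w_b=0$, on $\{x>b(t)\}$. Since $\alpha>\beta$ and
  $w_b(t,\infty)=0$, this forces $w_b=0$ there.
\end{proof}

\section{The Critical Free Boundary in Complex Time}
\label{sec:critical}

In this section $\beta=0$, so that $\alpha=1$ and $k=1$. The function
$F=\partial_x(e^{-x}u)$ solves the heat equation on $\{x<b(t)\}$, with
$F=e^{-b}$ and $F_x=0$ on the boundary. Formally, take $\eta=F_x/F$ as the
space variable and $P=-\partial_x\eta$ as the unknown. This hodograph
transformation removes the free boundary:
\begin{equation}\label{eq:P}
  \partial_t(1/P)=2-P_{\eta\eta}\quad(\eta>0),\qquad
  P_\eta(t,0)=P(t,0)=\dot b(t),
\end{equation}
with $P=\infty$ at $t=0$. We solve \eqref{eq:P} first and recover $u$
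afterwards.

\subsection{A finite system}

Let $n\geq2$ and $h=1/n$. For $j=0,\dots,n^2$ we consider functions $U_j$ and
$P_j=1/U_j$ with
\begin{equation}\label{eq:ode}
  \dot U_j=2+(AP)_j,\qquad
  (AP)_j:=h^{-2}\sum_{i\sim j}(P_j-P_i)+h^{-1}P_0\1_{j=0}.
\end{equation}
Here $i\sim j$ means $|i-j|=1$ and $0\leq i\leq n^2$. The matrix $A$ is
symmetric and positive definite, and its off-diagonal entries are
non-positive.

\begin{proposition}\label{prop:ode}
  System \eqref{eq:ode} has a holomorphic solution on
  $\CC\setminus(-\infty,0]$ which is positive on $(0,\infty)$, with
  $U_j(t)\sim c_j\sqrt t$ at $0$ for some $c_j>0$. For $\Im t>0$ it satisfies
  \[
    \textup{(a)}\ \arg U_j>\tfrac12\arg t,\qquad
    \textup{(b)}\ \Im U_j>2\Im t,\qquad
    \textup{(c)}\ \arg U_j<\arg t .
  \]
\end{proposition}
\begin{proof}
  \emph{Step 1: small $t$.} Put $\omega=\sqrt t$ and $U=\omega V(\omega)$.
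  With reciprocals taken entry-wise, \eqref{eq:ode} becomes
  \begin{equation}\label{eq:BB}
    \omega V'=4\omega-V+2A(1/V).
  \end{equation}
  Let $y$ minimize $\langle Ay,y\rangle-\sum_j\log y_j$ over positive
  vectors, so that $2Ay=1/y$, and let $D=\operatorname{diag}(y_j^2)$. The
  right hand side of \eqref{eq:BB} vanishes at $(\omega,V)=(0,1/y)$. Its
  Jacobian there is $-(I+2AD)$, which has negative eigenvalues. By the
  Briot--Bouquet theorem there is a holomorphic solution with $V(0)=1/y$,
  and its Taylor coefficients are real.

  We have $(D^{-1}+A)DV'(0)=(2,\dots,2)$. A positive definite matrix with
  non-positive off-diagonal entries has a non-negative inverse, so
  $V'(0)>0$. For small $\omega$ in the open first quadrant it follows that
  $0<\arg V_j=O(\Im\omega)$ and $\Im U_j\sim V_j(0)\Im\omega$. Hence (a)--(c)
  hold on a small upper half-disc.

  On $(0,\infty)$ the smallest $U_j$ has derivative at least $2$. So the right
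  hand side of \eqref{eq:ode} stays bounded, and the real solution is global,
  positive and analytic.

  \emph{Step 2: continuation.} The discs $D_R=\{\Im(1/t)<-1/R\}$ exhaust the
  upper half-plane. Suppose there is a largest $R<\infty$ such that $U$ is
  holomorphic and satisfies (a)--(c) on $D_R$. Let
  $t_*\in\partial D_R\setminus\{0\}$. By (b), $P$ and $\dot U$ are bounded
  near $t_*$. So $U$ extends holomorphically across $t_*$, and the weak forms
  of (a)--(c) hold there. We show that they are strict. By compactness and
  Step~1, this contradicts the choice of $R$.

  Suppose equality holds in (a), so that $V_j>0$ at $t_*$. Since
  $\Im(1/V_i)\leq0$ for all $i$, \eqref{eq:BB} gives
  $\Im(\omega V_j')\geq4\Im\omega>0$. This is impossible, because $\Im V_j$
  is positive on the segment $(0,t_*)$ and vanishes at $t_*$.

  For (b) and (c) we use another direction. At $t_*$ we have
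  $\Im(U_j^2/t_*^2)\leq0$. So the curve defined by
  $1/t(\epsilon)=1/t_*+\epsilon U_j(t_*)^2/t_*^2$, $\epsilon\geq0$, stays in
  $\overline{D_R}$, and $t'(0)=-U_j(t_*)^2$. Consequently, if $\Psi$ is
  holomorphic, $\Im\Psi\geq0$ on $D_R$ and $\Im\Psi(t_*)=0$, then
  \begin{equation}\label{eq:touch}
    \Im\big(U_j^2\,\dot\Psi\big)(t_*)\leq0 .
  \end{equation}

  Suppose equality holds in (b), and let $j$ be the smallest such index. At
  $t_*$ all $P_i$ lie in the closed disc $\{\Im(1/P)\geq2\Im t_*\}$. The
  point $P_j$ is on its boundary, where the outer normal has the direction
  $\mathrm i\,\overline{U_j}^{\,2}$. By convexity,
  $\Im(U_j^2(P_j-P_i))\geq0$ for all $i$. If $j\geq1$, this is strict for
  $i=j-1$. If $j=0$, we have in addition $\Im(U_0^2P_0)>0$. In both cases
  $\Im(U_j^2(AP)_j)>0$, which contradicts \eqref{eq:touch} for
  $\Psi=U_j-2t$.

  Suppose equality holds in (c). Then $U_j(t_*)=\gamma t_*$, with $\gamma>2$
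  by (b). For $\Psi=tP_j$ we have $U_j^2\dot\Psi=U_j-t\dot U_j$, and so
  \[
    \Im\big(U_j^2\,\dot\Psi\big)(t_*)
    =(\gamma-2)\Im t_*+h^{-2}\sum_{i\sim j}\Im(t_*P_i)>0 .
  \]
  This again contradicts \eqref{eq:touch}. Reflection in the real axis
  finishes the proof.
\end{proof}

\subsection{Solving the free boundary problem}

\begin{proposition}\label{prop:critical}
  For $\beta=0$, the function $b=\log S^*$ solves \eqref{eq:E} and has the
  form \eqref{eq:thorin}, with $\mu$ of mass $1/2$. Its extension to
  $\CC\setminus(-\infty,0]$ tends to $0$ as $t\to0$, and
  \begin{equation}\label{eq:signs0}
    \Re b\geq0,\qquad 0<\Im b\leq\pi/2\qquad\text{for }\Im t>0 .
  \end{equation}
\end{proposition}
\begin{proof}
  \emph{Step 1: bounds for real $t$.} Letting $\Im t\downarrow0$ in (b) and
  (c) gives $2\leq\dot U_j\leq U_j/t$. Put $d_j=(P_{j+1}-P_j)/h$ for
  $0\leq j<n^2$, as well as $d_{-1}=P_0$ and $d_{n^2}=0$. Then
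  $d_{j-1}-d_j=h(\dot U_j-2)\geq0$. Therefore
  \[
    0\leq d_j\leq P_0\leq P_j\leq\frac1{2t},\qquad
    d_j\geq P_0-\frac{(j+1)h}{tP_0}.
  \]
  Summing the positive parts of the last bound yields
  \[
    \frac1{2t}\geq P_{n^2}\geq h\sum_{j\geq-1}d_j\geq\frac{tP_0^3}2,
  \]
  that is, $P_0\leq t^{-2/3}$. Summing \eqref{eq:ode} gives
  \begin{equation}\label{eq:mass}
    h\sum_j(U_j-2t)=\int_0^tP_0\,ds\leq3t^{1/3}.
  \end{equation}
  For $jh\leq\delta\leq1$ we have $P_j\leq(1+\delta)P_0$, so \eqref{eq:mass}
  implies
  \begin{equation}\label{eq:lower}
    1/P_0\leq(1+\delta)\big(2t+3t^{1/3}/\delta\big).
  \end{equation}

  \emph{Step 2: the limit.} Locally in $t>0$, the $P_j$ are bounded above and
  below, and their first and second difference quotients are bounded,
  uniformly in $n$. The functions $U_j/\sqrt t$ have positive real part on the
  slit plane. By the theorems of Arzel\`a--Ascoli and Vitali, there is a
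  subsequence along which $P_j(t)\to P(t,\eta)$ whenever $jh\to\eta$, locally
  uniformly on the slit plane. The time derivatives converge as well, and by
  \eqref{eq:ode} so do the second difference quotients. Thus $P$ solves
  \eqref{eq:P} with $b(t):=\int_0^tP(s,0)\,ds$. By \eqref{eq:mass} and Fatou's
  lemma,
  \begin{equation}\label{eq:fatou}
    1/P\geq2t,\qquad\int_0^\infty(1/P-2t)\,d\eta\leq b(t),\qquad t>0.
  \end{equation}

  By (a) and (c), $-\arg t\leq\arg\dot b\leq-\frac12\arg t$ for $\Im t>0$.
  So $\dot b$ is a Stieltjes function. It is integrable at $0$, and
  $t\dot b\to1/2$ as $t\to\infty$ by \eqref{eq:lower} and \eqref{eq:fatou}.
  Hence $\dot b=\int(t+y)^{-1}\mu(dy)$ with $\mu$ of mass $1/2$ on
  $(0,\infty)$, and $b$ is the right hand side of \eqref{eq:thorin}. This
  gives the bounds on $\Im b$, and $\Im b\to0$ as $t\to0$. Integrating
  $\Re(t\dot b)\geq0$ along rays gives $\Re b\geq0$, and clearly
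  $\Re b(t)\leq b(|t|)$.

  \emph{Step 3: identification.} For $t>0$ define $F$ on $\{x\leq b(t)\}$ by
  \[
    x=b(t)-\int_0^\eta\frac{d\eta'}{P(t,\eta')},\qquad
    \log F=-b(t)-\int_0^\eta\frac{\eta'\,d\eta'}{P(t,\eta')} .
  \]
  Then $F_x=\eta F$ and $F_{xx}=(\eta^2-P)F$. By \eqref{eq:P}, the time
  derivatives of $x$ and $\log F$ at fixed $\eta$ are $P_\eta-2\eta$ and
  $\eta P_\eta-\eta^2-P$. It follows that $F_t=F_{xx}$. On the boundary,
  $F=e^{-b}$ and $F_x=0$. By \eqref{eq:fatou}, $-x\leq2t\eta\leq b-x$. So
  $F\leq1$, and $F\leq e^{-x^2/4t}$ for $x\leq0$.

  Consequently $H=\int_{-\infty}^xF$ solves the heat equation and tends to
  $0$ uniformly as $t\to0$. Along the boundary its derivative is
  $\dot be^{-b}$, whence $H(t,b(t))=1-e^{-b(t)}$. Thus $w=e^xH-e^x+1$
  satisfies $w=w_x=0$ on the boundary. Extended by zero, it solves the
  problem which defines $w_b$. So \eqref{eq:E} holds, and
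  Lemma~\ref{lem:verify} gives $S^*=e^b$.
\end{proof}

\section{Nearby Models}
\label{sec:nearby}

\subsection{Short maturities}

On the real axis, the leading behavior of the boundary at expiry is well
known, see \cite{CC} and the references there. We need it in a complex
neighborhood.

\begin{proposition}\label{prop:short}
  There are $\rho,a_0,C>0$ such that, for
  $0\leq\alpha-1\leq\beta\leq1/2$, the function $b=\log S^*$ solves
  \eqref{eq:E} on $(0,\rho)$ and extends holomorphically to
  $\{|t|<\rho\}\setminus(-\rho,0]$. The extension depends continuously on
  $(r,q)$, locally uniformly in $t$, and satisfies
  \begin{enumerate}[label=(\roman*)]
  \item $|b|+|t\dot b|\leq C|t|^{1/3}$;
  \item $\Re b\geq0$ and $0\leq(\alpha+\beta)\Im b\leq\pi/2$ for $\Im t\geq0$;
  \item $\Re b\geq a_0$ for $\rho/4\leq|t|\leq3\rho/4$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We work on the sector $\{0<|t|<\rho,\ |\arg t|<2\pi\}$ of the Riemann
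  surface of the logarithm, with supremum norm $\|\cdot\|$. Put
  $L=\frac12\log(1/|t|)$. We look for $b=2\sqrt t\,\lambda$ with
  \[
    \lambda^2=-\tfrac12\log\big(4\pi k(0)^2t\big)+y(t),\qquad
    \|y\|\leq1,\quad\|t\dot y\|\leq1,
  \]
  and $y$ holomorphic. Written out, \eqref{eq:E} reads
  \[
    J(t,b(t))=\int_0^t\Big(e^{-b(t)}k(b(s))\,\Gamma(t-s,b(t)-b(s))
    -qJ(t-s,b(t)-b(s))\Big)ds,
  \]
  where $J(t,x)=\frac12e^{-qt}\erfc\big(x/(2\sqrt t)-(\alpha-1)\sqrt t\big)$.
  Substitute $s=t(1-z^2)$ with $0<z<1$. Since
  $|\lambda(t)^2-\lambda(s)^2|\leq\frac32|\log(1-z^2)|$, we have
  \begin{equation}\label{eq:xi}
    \xi=\frac{\lambda(t)-\sqrt{1-z^2}\,\lambda(s)}z
    =\frac{\sqrt L\,z}{1+\sqrt{1-z^2}}\big(1+O(1/L)\big),
  \end{equation}
  uniformly in $z$. The equation takes the form
  \[
    y=\Phi(y):=\log\big(\pi e^{\lambda^2}\erfc\lambda\big)
    -\log\int_0^1e^{-\xi^2}dz+\mathcal R(y).
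  \]
  The remainder $\mathcal R$ comes from factors $1+O(\sqrt{|t|L})$, and from
  the $q$-term, which adds $O(\sqrt{|t|})\,z\erfc(\xi-(\alpha-1)z\sqrt t)$ to
  the integrand. A variation $\delta y$ changes $\lambda$ by
  $\delta y/2\lambda$. Hence $z\,\delta\xi=O(\|\delta y\|)$, and
  $\mathcal R$, its derivative in $y$ and $t\partial_t\mathcal R$ are all
  $O(|t|^{1/3})$. More precisely, \eqref{eq:xi} gives
  \[
    2\xi\,\delta\xi=\tfrac12\big(\delta y(t)-\delta y(s)\big)
    +O(z^2+1/L)\|\delta y\| .
  \]
  Let $\Pi y(t)$ be the average of $y(t(1-z^2))$ under the probability density
  proportional to $e^{-Lz^2/4}$ on $(0,1)$, and let $M=\frac12(I-\Pi)$.
  Laplace's method yields
  \begin{equation}\label{eq:Phi}
    \begin{gathered}
      \Phi(y)=O(1/L),\qquad
      \Phi'(y)\delta y=M\delta y+O(1/L)\|\delta y\|,\\
      t\partial_t\Phi(y)=M(t\dot y)+O(1/L).
    \end{gathered}
  \end{equation}
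  For the last formula, note that $t\partial_t$ acts on the first two terms
  of $\Phi$ as the variation $\delta y=t\dot y-\frac12$, and that $M$
  annihilates constants.

  As $t\to0$, the laws of $\frac L4\log(t/s)$ under the kernels $\Pi$ and
  $\Pi^2$ converge in total variation to the Gamma laws with parameters $1/2$
  and $1$. These are not mutually singular. So there is $\vartheta<1$ such
  that $M^2=\frac14(I-2\Pi+\Pi^2)$ has norm at most $\vartheta^2$ for all
  small $\rho$. In the equivalent norm
  $\|y\|_*=\|y\|+\vartheta^{-1}\|My\|$, the operator $M$ has norm at most
  $\vartheta$. By \eqref{eq:Phi}, for small $\rho$ the map $\Phi$ is a
  contraction of the closed convex set
  $\{\|y\|_*\leq1,\ \|t\dot y\|_*\leq1\}$, uniformly in the parameters. Its
  fixed point is real on $(0,\rho)$ and continuous in $(r,q)$.
  Lemma~\ref{lem:verify} identifies $b$ with $\log S^*$.

  Claim (i) is clear. By \eqref{eq:Phi} and Cauchy's estimate, after
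  decreasing $\rho$ we have $t\dot y=O(1/L)$ for $|\arg t|\leq\pi$. So
  $\Im\lambda^2=-(\frac12+O(1/L))\arg t$, and
  \[
    \arg b=\Big(\frac12-\frac{1+O(1/L)}{4L}\Big)\arg t .
  \]
  This gives (ii) and (iii).
\end{proof}

\subsection{Long maturities}

On $\HH=\{\Re t\geq0\}\setminus\{0\}$ we compare $Y:=e^{-\alpha b}$ with
\begin{equation}\label{eq:Y0}
  \begin{aligned}
    Y_0(t)&:=\alpha-1+\beta+\int_t^\infty\frac{e^{-\beta^2s}}{\sqrt{4\pi}\,s^{3/2}}\,ds\\
    &\phantom{:}=\frac1{\sqrt{\pi t}}+\alpha-1+\beta\int_0^1\erf(z\beta\sqrt t)\,dz .
  \end{aligned}
\end{equation}
For $|\arg x|\leq\pi/4$ we have $|\erfc x|\leq|e^{-x^2}|\leq1$, and so
$\Re\erf x\geq0$. The two expressions therefore give
\begin{equation}\label{eq:ReY}
  \Re Y_0\geq\max\big\{(2\pi|t|)^{-1/2},\ \beta-(\pi|t|)^{-1/2}\big\}
  \geq c\,(\beta+|t|^{-1/2}).
\end{equation}

\begin{proposition}\label{prop:long}
  For each $\epsilon>0$ there are $t_1,\beta_1>0$ such that the following
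  holds for $0<\beta\leq\beta_1$. The function $b=\log S^*$ solves
  \eqref{eq:E} on $(0,\infty)$ and extends holomorphically to a neighborhood
  of $\HH$. On $\HH$ it satisfies
  \[
    |t\dot b|\leq1,\qquad\text{and}\qquad
    |Y/Y_0-1|\leq\epsilon\quad\text{if }|t|\geq t_1 .
  \]
  As $\beta\to0$, it converges to the critical boundary, locally uniformly on
  $\HH$.
\end{proposition}
\begin{proof}
  \emph{Step 1: bounded $t$.} Consider \eqref{eq:V}, together with
  $\dot b=fe^{\alpha b-\beta^2t}/k(b)$, along a ray $t=\gamma\tau$, $\tau>0$.
  Its kernel is $(t-s)^{-1/2}$ times an entire function of $t-s$ and of the
  mean of $\dot b$ over $[s,t]$. So this is a weakly singular Volterra
  system, as for the Stefan problem \cite[Chapter~8]{Fr64}. Picard iteration
  continues the solution of Proposition~\ref{prop:short} uniquely as long as
  $f$, $b$ and $1/k(b)$ stay bounded. The solution depends continuously on
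  $(r,q)$ and holomorphically on $\gamma$, hence on $t$. On the real axis it
  is $\log S^*$, by Lemmas~\ref{lem:verify} and~\ref{lem:volterra}. By the
  identity theorem it also satisfies \eqref{eq:C}.

  Put
  \[
    m(t):=b(t)-\int_0^t(b(t)-b(s))f(s)\,ds,\qquad\text{so that}\qquad
    \dot m=\dot b\,\Big(1-\int_0^tf\Big).
  \]
  The critical solution exists on all of $\HH$. By \eqref{eq:thorin} it
  satisfies $|t\dot b|\leq1/2$ and $|e^{-b}|\leq C_1|t|^{-1/4}$ there, and it
  has $m=1-e^{-b}$. Let $t_1$ be large and $\delta=t_1^{-1/5}$. If $\beta$ is
  small enough, depending on $t_1$, then the solution exists for
  $|t|\leq t_1$, has $m=1+O(\delta)$ for $|t|=t_1$, and satisfies
  \begin{equation}\label{eq:boot}
    |t\dot b|\leq1,\qquad|f|\leq C_1|t|^{-5/4},\qquad|k(b)-1|\leq\delta
  \end{equation}
  with strict inequalities. Here and below, the implied constants do not
  depend on $t_1$ or $\beta$. We show that \eqref{eq:boot} persists.

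  \emph{Step 2: asymptotics of $f$.} Suppose \eqref{eq:boot} holds on the
  segment $(0,t]$, where $|t|\geq t_1$. Then $b=O(\log|t|)$ on this segment,
  $\int|f|=O(1)$, and $\lambda$ and $\xi$ are $O(|t|^{-1/2}\log|t|)$.
  Multiply \eqref{eq:V} by $t^{3/2}$ and \eqref{eq:C} by $\sqrt{\pi t}$. For
  $s\in[t/2,t]$ we have $|b(t)-b(s)|\leq2|1-s/t|$. So this part of either
  integral, and of the integral in $m$, is $O(|t|^{-1/4})$. For $s\in[0,t/2]$
  both integrands equal
  \[
    (b(t)-b(s))f(s)\Big(1+O\Big(\frac{|s|+\log^2|t|}{|t|}\Big)\Big).
  \]
  Hence both right hand sides are $m(t)+O(|t|^{-1/5})$. In particular
  $\dot m=O(|t|^{-3/2}\log|t|)$, so $m=1+O(\delta)$, and
  \begin{equation}\label{eq:fasy}
    \sqrt{4\pi}\,t^{3/2}f(t)=1+O(\delta),\qquad
    \sqrt{\pi t}\,\Big(1-\int_0^tf\Big)=1+O(\delta).
  \end{equation}
  This makes the second inequality in \eqref{eq:boot} strict.

  \emph{Step 3: real $t$.} Since $u$ increases with $t$, we have $Q\geq0$ and
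  $\dot b\geq0$. From \eqref{eq:Q},
  \begin{equation}\label{eq:moment}
    \begin{aligned}
      e^{-\beta^2t}\int_{-\infty}^{b}e^{\beta x}Q\,dx
      &=1-\int_0^bk(y)e^{(\beta-\alpha)y}dy\\
      &=e^{(\beta-\alpha)b}\big(\alpha+\beta-(\alpha+\beta-1)e^b\big).
    \end{aligned}
  \end{equation}
  Therefore
  \[
    Y\geq Y_\infty:=\Big(\frac{\alpha+\beta-1}{\alpha+\beta}\Big)^\alpha
    =(\alpha-1+\beta)(1+o(1))\qquad\text{as }\beta\to0 .
  \]
  Since $q\leq\beta^2$, this gives $k(b)=1+O(\beta)$. Moreover,
  \[
    1-\int_0^tf\leq1+\frac r\alpha(1-Y)\leq Y+\beta^2=Y(1+O(\beta)).
  \]
  With \eqref{eq:fasy} we obtain
  $t\dot b=te^{-\beta^2t}f/(k(b)Y)\leq\frac12+O(\delta)$. So all
  inequalities in \eqref{eq:boot} stay strict, and they hold on $(0,\infty)$.
  The left hand side of \eqref{eq:moment} tends to $0$ as $t\to\infty$, whence
  $Y(t)\to Y_\infty$.

  \emph{Step 4: complex $t$.} Suppose \eqref{eq:boot} holds on
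  $\HH\cap\{|t|\leq t_2\}$, and let $t_1\leq|t|\leq t_2$. Integrate
  $\dot Y=-\alpha e^{-\beta^2t}f/k(b)$ from $+\infty$ to $|t|$, and then along
  the circle to $t$. By \eqref{eq:fasy} and \eqref{eq:ReY},
  \[
    Y=Y_0+O(\delta)(\beta+|t|^{-1/2})=Y_0\,(1+O(\delta)).
  \]
  Using \eqref{eq:ReY} again, we get $|t\dot b|\leq2^{-1/2}+O(\delta)$ and
  $k(b)=1+O(\beta)$. So \eqref{eq:boot} is strict up to $|t|=t_2$. It
  therefore holds on all of $\HH$, and the proposition follows.
\end{proof}

We record three consequences. There is an absolute constant $C$ such that,
for all small $\beta>0$, $t\in\HH$ and $\tau>0$,
\begin{equation}\label{eq:cons}
  \begin{gathered}
    |b|+|t\dot b|\leq C\min\{|t|^{1/3},\ \log(2+|t|),\ \log(1/\beta)\},\\
    |\sqrt t\,Y|\leq C(1+\beta|t|^{1/2}),\qquad
    \Im b(\mathrm i\tau)\geq-C\beta^2\tau .
  \end{gathered}
\end{equation}
Indeed, take $\epsilon=1/10$ in Proposition~\ref{prop:long}. Together with
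Proposition~\ref{prop:short}(i), this gives the first two bounds. For
$\tau\leq t_1$ we have $\Im b(\mathrm i\tau)\geq0$, by
Proposition~\ref{prop:short}(ii), \eqref{eq:signs0} and the convergence as
$\beta\to0$. For $\tau\geq t_1$, the number $\alpha\Im b$ is within $1/5$ of
$-\arg Y_0$. The latter is at least $-\pi/2$ and equals
$\pi/4+O(\beta\sqrt\tau)$. This gives the third bound.

\section{The European Payoff}
\label{sec:payoff}

From now on $\beta\geq0$ is small and $b=\log S^*$. We know that $b$ is
holomorphic near $(0,\infty)$ and on a slit disc around $0$.

\subsection{Solving across the boundary}

For $t\geq0$ and $x>b(t)$ put
\[
  B(\omega):=b(t+\omega^2),\qquad
  \zeta(\omega):=\frac{x-B(\omega)}{2\omega}-\beta\omega .
\]
For $j\in\{0,1\}$ define
\begin{equation}\label{eq:Z}
  Z_j(t,x):=\frac1{\mathrm i\sqrt\pi}\oint
  \exp\big(\zeta^2+(\alpha+\beta)(x-B)+jB\big)\,d\omega .
\end{equation}
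The contour is the positively oriented boundary of a small sector
$\{|\omega|<\omega_0,\ |\arg\omega|<\pi/3\}$. The integrand vanishes to
infinite order as $\omega\to0$ with $\pi/3\leq|\arg\omega|<\pi/2$. By
Cauchy's theorem the integral does not depend on $\omega_0$.

\begin{lemma}\label{lem:Z}
  The function $Z_j$ is continuous on $\{t\geq0,\ x>b(t)\}$. For $t>0$ it is
  smooth up to the boundary, and
  \[
    (\partial_t-\cL)Z_j=0,\qquad Z_j(t,b(t))=0,\qquad
    \partial_xZ_j(t,b(t))=e^{jb(t)} .
  \]
  For $t\leq T$ and $x\geq b(T)+1$ we have $|Z_j|\leq C_Te^{C_Tx^2}$. For
  $a>0$, the value $Z_j(0,a)$ is jointly continuous in $(a,r,q)$.
\end{lemma}
\begin{proof}
  The continuity statements and the growth bound follow by using a fixed
  contour. If $E$ denotes the integrand, a direct computation gives
  $(\partial_t-\cL)E=\partial_\omega(E/2\omega)$, which integrates to zero.

  For $t>0$ put $d=x-b(t)$ and substitute $\omega=d\,\tilde\omega$. Since
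  $B-b(t)=O(\omega^2)$, the exponent becomes
  $1/(4\tilde\omega^2)+jb(t)+O(d)$, with an error term that is analytic in
  $(t,d,\tilde\omega)$. The boundary values now follow from the case $l=1$ of
  Hankel's formula
  \begin{equation}\label{eq:hankel}
    \frac1{\mathrm i\sqrt\pi}\oint e^{a^2/4\omega^2}\omega^{l-1}d\omega
    =\frac{\sqrt\pi\,(a/2)^l}{(l/2)!},\qquad a>0,\quad l=0,1,2,\dots
    \qedhere
  \end{equation}
\end{proof}

\subsection{Positivity}

\begin{lemma}\label{lem:pos}
  Let $t\geq0$ and $x>b(t)$. If $\beta=0$, or if $x\leq a_0$, then
  \[
    0<Z_j(t,x)\leq\sqrt\pi\,x\,e^{(\alpha+\beta)x}.
  \]
\end{lemma}
\begin{proof}
  Let $D=\{\Re\omega>0\}$ if $\beta=0$, and
  $D=\{\Re\omega>0,\ |\omega|^2<\rho/2\}$ otherwise. In the second case
  $t<\rho/4$, because $b(t)<a_0$. By Propositions~\ref{prop:critical}
  and~\ref{prop:short}, $B$ is holomorphic on $D$, with $\Re B\geq0$ and
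  $\Im B\,\Im\omega\geq0$. Hence
  \begin{equation}\label{eq:rezeta}
    \Re\zeta\leq\frac{(x-\Re B)\Re\omega}{2|\omega|^2}
    \leq\frac{x\Re\omega}{2|\omega|^2}.
  \end{equation}
  So $\limsup\Re\zeta\leq0$ at every boundary point of $D$ other than $0$.
  This includes $\infty$ in the first case, and the circular arc in the second
  by Proposition~\ref{prop:short}(iii). At $0$ we have $\zeta\to\infty$. Thus
  $\zeta$ is a proper map from $\{\omega\in D:\Re\zeta>0\}$ to the right
  half-plane.

  Its degree is one. Indeed, if $\zeta(\omega)=\zeta_0$ is large and positive,
  then $|\omega|\leq x/2\zeta_0$ by \eqref{eq:rezeta}, and so
  $2\zeta_0\omega=x-b(t)+o(1)$. By Rouch\'e's theorem there is exactly one
  such $\omega$. The inverse map $\omega(\zeta)$ is therefore conformal. It
  commutes with conjugation and decreases to $0$ along the positive axis, so
  $\Im\omega(\zeta)<0$ for $\Im\zeta>0$.

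  Let $\Xi(\omega)=\int_0^\omega e^{-(\alpha+\beta-j)B}$. Since
  $(\alpha+\beta)|\Im B|\leq\pi/2$, we have $\Re\Xi'\geq0$, and hence
  $\Im\Xi\,\Im\omega\geq0$. Consequently $\psi(z):=\Xi(\omega(\sqrt z))$ is
  a non-zero Stieltjes function which vanishes at $+\infty$, say
  $\psi(z)=\int(z+y)^{-1}\mathfrak m(dy)$.

  Deform the contour in \eqref{eq:Z} to $\{\Re\zeta=1\}$ and integrate by
  parts. With $z$ running upwards along the parabola $\Re\sqrt z=1$, we obtain
  \[
    e^{-(\alpha+\beta)x}Z_j(t,x)=\frac1{\mathrm i\sqrt\pi}\int e^z\psi(z)\,dz
    =2\sqrt\pi\int e^{-y}\,\mathfrak m(dy)>0 .
  \]
  Finally, $\int e^{-y}\mathfrak m(dy)\leq\psi(1)\leq\omega(1)\leq x/2$.
\end{proof}

For the critical model this is all we need. For $\beta>0$ it remains to
control large stock prices, uniformly in $\beta$.

\begin{lemma}\label{lem:far}
  There are $a_1,\beta_2,C>0$ such that
  $0<Z_j(0,a)\leq Cae^{(\alpha+\beta)a}$ for all $a\geq a_1$ and
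  $0<\beta\leq\beta_2$.
\end{lemma}
\begin{proof}
  Put $\nu=\beta a$, $R=a^2/(1+2\nu)$, $N_0=1$ and $N_1=a/(1+\nu)$. By
  Proposition~\ref{prop:short}(ii), the integrand in \eqref{eq:Z} is bounded
  near $0$ for $\pi/4\leq|\arg\omega|\leq\pi/3$. So we may use $s=\omega^2$ as
  the variable and integrate over the boundary of $\HH\cap\{|s|\leq R\}$:
  \begin{gather*}
    e^{-\alpha a}Z_j(0,a)=\frac1{2\mathrm i\sqrt\pi}\oint e^{a^2/4s}G_j(s)\,\frac{ds}s,\\
    G_j(s):=\sqrt s\,\exp\Big(\frac{b^2-2ab}{4s}+\beta^2s+(j-\alpha)b\Big).
  \end{gather*}
  We compare $G_j$ with $\tilde G_0=\sqrt s\,e^{\beta^2s}Y_0$ and
  $\tilde G_1=\sqrt s\,e^{\beta^2s}$. Expanding these in powers of $\sqrt s$
  and using \eqref{eq:hankel}, we find that the corresponding integrals are
  \[
    \cosh\nu+(\alpha-1)\frac{\sinh\nu}\beta\qquad\text{and}\qquad
    \frac{\sinh\nu}\beta .
  \]
  They lie between $cN_je^\nu$ and $CN_je^\nu$. On the contour,
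  $|e^{-\beta^2s}\tilde G_j|\leq CN_j\sqrt{1+\nu}$.

  Fix a small $\epsilon>0$. Below, $a$ is large and $\beta$ is small, both
  depending on $\epsilon$, while $C$ does not depend on $\epsilon$.

  On the part $|s|\geq\epsilon R$ of the contour, \eqref{eq:cons} gives
  \[
    \frac{a|b|}{|s|}\leq\frac C\epsilon\Big(\frac{\log a}a+\beta\log\frac1\beta\Big)
    \leq\epsilon,\qquad(\alpha-1)|b|\leq\epsilon .
  \]
  With Proposition~\ref{prop:long} we get $G_j=\tilde G_j(1+O(\epsilon))$
  there. On the semicircle $s=Re^{\mathrm i\theta}$ we have
  $|e^{a^2/4s+\beta^2s}|\leq Ce^{\nu\cos\theta}$, and the integral of this
  over $\theta$ is at most $Ce^\nu/\sqrt{1+\nu}$. On the imaginary axis the
  same factor has modulus one. So this part contributes an error of at most
  $C\epsilon\log(1/\epsilon)N_je^\nu$.

  On the remaining part, $s=\pm\mathrm i\tau$ with $\tau\leq\epsilon R$. By
  \eqref{eq:cons},
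  \[
    \Re\frac{b^2-2ab}{4s}=-\frac{(a-\Re b)\Im b(\mathrm i\tau)}{2\tau}\leq C\beta\nu .
  \]
  Hence $|G_j|\leq CN_j\sqrt{1+\nu}\,e^{C\beta\nu}$, and
  \[
    |(sG_j)'|\leq C|G_j|\Big(1+\beta^2\tau+a\,\frac{|b|+|s\dot b|}\tau\Big).
  \]
  We integrate by parts, using $e^{a^2/4s}ds/s=-4a^{-2}s\,d(e^{a^2/4s})$. By
  \eqref{eq:cons}, this part of the integral is at most
  \[
    CN_j(1+\nu)^{3/2}e^{C\beta\nu}\Big(\epsilon+\frac{\log^2a}a\Big)
    \leq C\epsilon N_je^\nu .
  \]
  The same bound holds for $\tilde G_j$. For small $\epsilon$ the total error
  is thus less than $\frac c2N_je^\nu$.
\end{proof}

\subsection{Proofs}
\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first claim that $Z_j(0,a)>0$ for all $a>0$ when $\beta$ is small. For
  $\beta=0$ this is Lemma~\ref{lem:pos}. For $\beta>0$ it holds on $(0,a_0]$
  by Lemma~\ref{lem:pos}, and on $[a_1,\infty)$ by Lemma~\ref{lem:far}. On the
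  compact interval $[a_0,a_1]$ it follows from the case $\beta=0$ and the
  continuity in Lemma~\ref{lem:Z}. This fixes $\varepsilon_0$.

  By Lemmas~\ref{lem:Z} and~\ref{lem:pos}, $Z_j$ extends continuously to
  $\{t\geq0,\ x\geq b(t)\}$, including the corner $(0,0)$. It vanishes on the
  curve and has at most Gaussian growth. The maximum principle gives $Z_j>0$
  on $\{x>b(t)\}$.

  For $x\geq b(t)$ let
  \[
    W_j(t,x):=\int_{b(t)}^xe^{j(x-y)}Z_j(t,y)\,dy .
  \]
  Since $(\partial_x-j)W_j=Z_j$, the function $(\partial_t-\cL)W_j$ is of the
  form $c(t)e^{jx}$. On the curve we have $W_j=\partial_xW_j=\partial_tW_j=0$
  and $\partial_x^2W_j=e^{jb}$, so $c(t)=-1$. Define
  \[
    v:=\begin{cases}
      u,&x\leq b(t),\\
      e^x-1-rW_0+qW_1,&x>b(t).
    \end{cases}
  \]
  Then $(\partial_t-\cL)v=0$ on both sides of the curve, and $v$ and $v_x$ are
  continuous across it by \eqref{eq:E}. So $v$ is a weak, hence smooth,
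  solution on $(0,\infty)\times\R$. Since $r<0\leq q$, we have $v>e^x-1$ for
  $x>b(t)$.

  Moreover, $v$ is non-negative and continuous up to $t=0$. Its initial value
  $g$ vanishes for $x\leq0$, and for $x>0$ it is
  \begin{equation}\label{eq:g}
    g(x)=e^x-1+\int_0^x\big(-rZ_0(0,a)+qe^{x-a}Z_1(0,a)\big)\,da .
  \end{equation}
  This function is non-decreasing. By Lemmas~\ref{lem:pos} and~\ref{lem:far}
  it grows at most polynomially in $S=e^x$. Widder's theorem, applied to
  $e^{-\alpha x+\beta^2t}v$, gives $v(t,x)=\int\Gamma(t,x-y)g(y)\,dy$. So $v$
  is the European price of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
  Formula \eqref{eq:thorin} is part of Proposition~\ref{prop:critical}. It
  shows that $S^*$ increases continuously from $K$ to $\infty$. By
  Theorem~\ref{thm:main}, $v(t,S)\geq(S-K)^+$. Equality holds at $t=0$ if
  $S\leq K$, and at the time $t$ with $S^*(t)=S$ if $S>K$.
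\end{proof}

\appendix
\section{Notation and classical results}
\label{sec:notation}

A dot denotes the derivative in $t$. Roots, logarithms and arguments are
continued from the positive axis. Integrals from $0$ to a complex point are
taken along the segment. We write $\erf x=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy$
and $\erfc=1-\erf$. The positive constants $c$ and $C$ may change from line to
line. We use the following results.

\begin{enumerate}[label=(\roman*)]
\item \emph{Stieltjes functions} \cite[Chapters~2 and~7]{SSV}. Let $\psi$ be
  holomorphic on $\CC\setminus(-\infty,0]$ and non-negative on $(0,\infty)$,
  with $\Im\psi\leq0$ on the upper half-plane. Then
  $\psi(z)=\psi(+\infty)+\int_{[0,\infty)}(z+y)^{-1}\mathfrak m(dy)$ for a
  positive measure $\mathfrak m$.
\item \emph{The Briot--Bouquet theorem} \cite[Chapter~4]{IKSY}. Let $\Psi$ be
  holomorphic near $(0,V^0)\in\CC\times\CC^d$ with $\Psi(0,V^0)=0$, and assume
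  that no eigenvalue of $\partial_V\Psi(0,V^0)$ is a positive integer. Then
  $\omega V'=\Psi(\omega,V)$ has a unique holomorphic solution near $0$ with
  $V(0)=V^0$.
\item \emph{Widder's theorem} \cite{Wi}. A non-negative solution of the heat
  equation on $(0,\infty)\times\R$ which is continuous up to $t=0$ is the
  convolution of its initial value with the heat kernel.
\end{enumerate}

\end{document}
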